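# Multiscale A Posteriori Reliability Guarantee for Interval Predictor Models with Sample Discarding

Claude

*Autonomous unpublished manuscript*

**Abstract:** An interval predictor model (IPM) identified from $N$ i.i.d. samples, $n$ of which may be discarded, can be certified from the number of its support samples. For flexible models, the resulting bound on the misprediction probability lies far above $n/N$. We derive a two-sided, distribution-free guarantee that also counts the support samples of about $\log_2 n$ nested random subsets of the retained data. It requires a fixed identification criterion with unique solutions, but no non-degeneracy, dimension bound or particular discarding rule. For optimal discarding, and for any other rule followed by a refinement step, its margin is bounded by an explicit function of these counts. This function is optimal up to constants for regularly decaying counts. In particular, let a fixed fraction of the data be discarded, and let subsets of size $m$ have $O(m^\nu)$ support samples. The margin is then $O(N^{-1/2})$ for $\nu<1/2$, and $O(N^{\nu-1})$ up to logarithms for $1/2\le\nu<1$. A monotone dimension-free bound that sees only a final count of order $N^\nu$ cannot improve on $N^{(\nu-1)/2}$.

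*Keywords:* Interval predictor model, scenario optimization, sample discarding, a posteriori guarantee, chaining.

## 1. INTRODUCTION

A prediction interval is useful only if one knows how often it fails. An interval predictor model (IPM) is the smallest model in a class that covers the observed data, and scenario theory bounds its failure probability without knowledge of the data distribution (Campi et al. (2009)). To resist outliers, one usually allows $n$ of the $N$ samples to stay uncovered. The question is then what *margin* must be added to $n/N$ to obtain a valid bound.

Calafiore (2010) and Campi and Garatti (2011) gave a priori margins in terms of the number $d$ of parameters. Building on Campi and Garatti (2018), Wang et al. (2020) replaced $d$ by the observed number $s$ of support samples among the retained data. Up to logarithms their margin is $(\sqrt{ns}+s)/N$. The square root is typical of compression bounds with training errors (Hanneke and Kontorovich (2018)).

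Smaller margins are known for special removal schemes (Romao et al. (2023); Calafiore (2026a)). They are also known when the whole algorithm, including its choice of discarded samples, has a small stable compression (Campi and Garatti (2023); Garatti and Campi (2026)). Optimal discarding need not have one. Calafiore (2026b) certifies it through a subsample that reproduces the whole decision, and shows that this subsample may need $d(n+1)$ elements. Thus the term $\sqrt{ns}/N$ remains, and it is costly whenever $s$ grows with $N$.

We show that this term is unavoidable if only $s$ is observed, and that a few more observations can remove it. The retained data are halved at random about $\log_2n$ times, and the model is identified again after each halving. Successive models disagree on few samples, so the differences of their reliabilities can be estimated accurately. Summing the differences gives a computable guarantee (Theorem 6). For optimal or refined discarding we bound its margin (Theorem 7), and we match the bound from below for regularly decaying support counts (Theorem 8). For a Lipschitz IPM with one input, the margin falls from $N^{-1/4}$ to $N^{-1/2}$, up to logarithms.

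Summation over scales is the chaining method of Dudley (1967), which Audibert and Bousquet (2007) combined with PAC-Bayesian bounds. Our weights for data-dependent models come from the random sampling argument of Clarkson and Shor (1989). The contribution is a chain built and evaluated from the retained data, in which observed support counts replace the covering numbers of the model class.

## 2. ROBUST INTERVAL PREDICTOR MODEL

### 2.1 Problem setup

We write $\mathbb N_{a:b}=\{a,\dots,b\}$, and $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. The samples $z_i=(\boldsymbol\phi_i,y_i)$, $i\in\mathbb N_{1:N}$, are i.i.d. with unknown law $\mathbb P$. The symbol $\Pr$ includes auxiliary randomization, and measurability is taken for granted.

A model $F$ assigns an interval $F(\boldsymbol\phi)$ to each input. Put
$$M(F)=\{(\boldsymbol\phi,y):y\notin F(\boldsymbol\phi)\},\qquad D(F)=\{i:z_i\in M(F)\},\qquad r(F)=|D(F)|.$$
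We say that $F$ *misses* the samples in $D(F)$ and *covers* the others. The model class is totally ordered by a size criterion and a tie-break rule, both fixed before the data are seen.

**Assumption 1.** (Existence and uniqueness) For every finite set of samples, including the empty set, the models covering it have a least element.

For $I\subseteq\mathbb N_{1:N}$, let $F_I$ be the least model covering the samples indexed by $I$. In the usual formulations this is the solution of a convex program. Assumption 1 implies
$$B\subseteq I,\quad I\cap D(F_B)=\emptyset\quad\Longrightarrow\quad F_I=F_B.\tag{1}$$

**Definition 2.** (Support count, cf. Garatti and Campi (2025)) A set $B\subseteq I$ *generates* $F_I$ if $F_B=F_I$. The least cardinality of such a set is $s(I)$.

A *support sample* is one whose removal changes the solution. A problem is *non-degenerate* if its support samples almost surely generate the solution, in which case $s(I)$ is their number.

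### 2.2 Robust IPM and its thinnings

Fix $1\le n<N$. A model is *admissible* if it equals some $F_I$ and misses at most $n$ samples. Every rule for discarding $n$ samples returns such a model. *Optimal discarding* returns the least one, $F^*_{N,n}$, which is also the least of all models with $r(F)\le n$.

Let $J=\lfloor\log_2n\rfloor$. Draw independent uniform *marks* $U_i\in[0,1]$, independent of the data, and put $A_j=\{i:U_i\le2^{-j}\}$.

**Definition 3.** (Thinned models) For admissible $F$, let $T=\mathbb N_{1:N}\setminus D(F)$. For $j,j'\in\mathbb N_{0:J}$ define
$$F^j=F_{T\cap A_j},\qquad s_j=s(T\cap A_j),\qquad r_j=r(F^j),$$
$$n_j=|D(F)\cap A_j|,\qquad\Delta_{jj'}=|D(F^j)\,\triangle\,D(F^{j'})|.$$

By (1), $F^0=F$. No $F^j$ is larger than $F$, so the optimal model always satisfies
$$r_j\ge r_0\qquad\text{for all }j.\tag{2}$$

Optimal discarding is a combinatorial problem, but (2) can be enforced starting from any admissible model, such as a greedy one. Let $K=2+\lceil\log_2n\rceil$. The *refinement* procedure is as follows.

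1. Draw fresh marks and compute $F^1,\dots,F^J$.
2. If (2) fails, replace $F$ by the first $F^j$ with $r_j<r_0$.
3. Stop after $K$ consecutive draws without a replacement, and keep the last marks. Otherwise return to step 1.

Each replacement gives a model that is no larger and misses fewer samples. Hence at most $(n+1)KJ$ models $F_I$ are computed.

## 3. MULTISCALE RELIABILITY GUARANTEE

### 3.1 Reliability and single-scale bound

**Definition 4.** The *risk* of $F$ is $V(F)=\mathbb P(M(F))$, and its *reliability* is $R(F)=1-V(F)$.

The guarantee to be improved is the following.

**Theorem 5.** (Wang et al. (2020), Theorems 8 and 9) Consider a convex, non-degenerate IPM with unique solutions. For $k<N-n$, let $1-\varepsilon_n(k)$ be the smallest root in $[0,1]$ of
$$\frac{\beta}{N+1}\sum_{m=k}^{N-n}\binom mk t^{m-k}-\binom Nk\binom{N-k}{n}t^{N-n-k}(1-t)^n,$$
and let $\varepsilon_n(N-n)=1$. Then $\varepsilon_n$ is increasing, and $V(F^*_{N,n})\le\varepsilon_n(s_0)$ with probability at least $1-\beta$.

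### 3.2 Multiscale bound

Fix $\beta\in(0,1)$ and define
$$\ell_j=\ln\frac1\beta+3(J-j+1),\qquad W(k,\rho)=4^k(k+\rho+1)\binom{k+\rho}{k},\qquad h_j=\ln W(s_j,n_j).$$
Let $\tau(x)$ be the least positive integer $t$ with $t-\ln(2t(t+1))\ge x$. Then $\tau(x)\le2x+12$ for $x\ge0$. Put
$$t_j=\tau(h_j+\ell_j),\qquad t_{jj'}=\tau(h_j+h_{j'}+\ell_j).$$
For $j=J,J-1,\dots,0$, compute
$$E_j=\min\Big\{\sqrt{2r_jt_j}+2t_j,\ \ \min_{j<j'\le J}\big(2\sqrt{\Delta_{jj'}t_{jj'}}+4t_{jj'}+E_{j'}\big)\Big\}.\tag{3}$$

**Theorem 6.** Under Assumption 1, for every $\mathbb P$, with probability at least $1-\beta$ all admissible models satisfy
$$\Big|V(F)-\frac{r(F)}N\Big|\le\frac{E_0}{N}.\tag{4}$$
In particular, $R(F)\ge1-(n+E_0)/N$.

To describe the size of $E_0$, take a positive non-increasing sequence $\boldsymbol k=(k_0,\dots,k_J)$. Put $L_j=\ln(e+n2^{-j}/k_j)$ and
$$\Psi(\boldsymbol k)=k_0L_0+\min_{0\le m\le J}\Big\{\sum_{j<m}k_j\sqrt{2^jL_j}+\sqrt{nk_mL_m}\Big\}.\tag{5}$$
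The choice $m=0$ gives the single-scale expression $k_0L_0+\sqrt{nk_0L_0}$.

**Theorem 7.** Let Assumption 1 hold, and let $F$ be either $F^*_{N,n}$ or the output of the refinement procedure, with its last marks. With probability at least $1-\beta$, (4) holds and
$$E_0\lesssim\Psi(\boldsymbol k)$$
for every non-increasing $\boldsymbol k$ with $k_j\ge s_j+\ell_j$ for all $j$.

Since $\Psi(C\boldsymbol k)\le C\Psi(\boldsymbol k)$ for $C\ge1$, the next theorem shows that (5) has the right order at fixed confidence, including its logarithms.

**Theorem 8.** For each $\vartheta\in(1/2,1]$ there are $c,C>0$ with the following property. Let $n\le N/2$, and let the integers $k_j$ satisfy
$$\vartheta k_j\le k_{j+1}\le k_j,\qquad C+J-j\le k_j\le cn.$$
Then there are a convex, non-degenerate IPM, affine in its parameters, and a law $\mathbb P$ such that, with probability at least $1/4$, the optimal model satisfies
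$$r(F^*_{N,n})=n,\qquad s_j\le Ck_j\ \text{ for all }j,\qquad NV(F^*_{N,n})\ge n+c\,\Psi(\boldsymbol k).$$

**Corollary 9.** (i) Fix $\alpha\in(0,1/2]$, $\nu\in(0,1)$, $a>0$ and $\beta$, and let $n=\lfloor\alpha N\rfloor$. On the event of Theorem 7, if $s_j\le a(N2^{-j})^\nu$ for all $j$, then
$$\frac{E_0}N=\begin{cases}O(N^{-1/2}),&\nu<1/2,\\ O(N^{-1/2}\ln^{3/2}N),&\nu=1/2,\\ O(N^{\nu-1}\ln N),&\nu>1/2.\end{cases}\tag{6}$$
For large enough $a$ and $\beta<1/4$, none of these orders can be improved in the worst case.

(ii) Let $n\le N/2$. Suppose that $\varepsilon(\cdot)$ is non-decreasing and that $V(F^*_{N,n})\le\varepsilon(s_0)$ with probability above $3/4$ in every convex, non-degenerate problem. Then, for absolute constants $c',C'>0$,
$$\varepsilon(s)\ge\frac nN+c'\frac{\sqrt{ns}}N\qquad\text{whenever }C'\ln(2n)\le s\le c'n.$$

Part (ii) applies to Theorem 5 with $\beta<1/4$, and to any monotone dimension-free sharpening of it. When $s_0$ has order $N^\nu$, their margins have order at least $N^{(\nu-1)/2}$. This exceeds (6) by a power of $N$ for every $\nu\in(0,1)$.

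### 3.3 Proofs

The first lemma estimates the probability of a set defined by two data-dependent models.

**Lemma 10.** Fix $A,A'\subseteq\mathbb N_{1:N}$ and $\ell>0$. Fix one of the three maps $G(F,F')=M(F)$, $M(F)\setminus M(F')$ or $M(F')\setminus M(F)$. With probability at least $1-e^{-\ell}$, the following holds for all $B\subseteq A$, $B'\subseteq A'$ and positive integers $t$ such that
$$\frac{e^t}{2t(t+1)}\ge e^\ell\,W\big(|B|,|D(F_B)\cap A|\big)\,W\big(|B'|,|D(F_{B'})\cap A'|\big).\tag{7}$$
The number $x$ of samples in $G=G(F_B,F_{B'})$ satisfies
$$|N\mathbb P(G)-x|\le\sqrt{2xt}+2t.\tag{8}$$

**Proof.** *Step 1: detecting a failure.* For a set $G$ of probability $\theta$ and $|\lambda|\le1/2$, let $f_\lambda=e^{-\lambda\theta}(1+\lambda\mathbf 1_G)$. This function takes values in $[1/2,2]$ and has mean at most one. Moreover,
$$\ln\prod_if_\lambda(z_i)=x\ln(1+\lambda)-\lambda N\theta\ \ge\ \lambda(x-N\theta)-\frac{x\lambda^2}{2(1-|\lambda|)}.$$
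Suppose that $x$ violates (8). Let $\xi=\max\{1,\sqrt{x/(2t)}\}$, and give $\lambda$ the sign of $x-N\theta$ and modulus $1/(1+\xi)$. The right side is then at least $t$, because $t(1+\xi)+x/(2\xi)\le\sqrt{2xt}+2t$.

The product increases with $x$ when $\lambda>0$ and decreases when $\lambda<0$. On either side of $N\theta$, the $\lambda$ chosen for the nearest violating count therefore works for all violating counts. We obtain two numbers $\lambda_\pm(\theta,t)$ such that a failure of (8) makes one of the two products at least $e^t$.

*Step 2: an auxiliary experiment.* Independently of the data, draw $t$ with probability $1/(t(t+1))$, a fair sign, and independent uniform $q,q'\in[0,1]$. Declare each index a *test* index or a *design* index by a fair coin. Design indices in $A$ enter a set $X$ with probability $q$. Independently, design indices in $A'$ enter $X'$ with probability $q'$.

Let $f$ be the function of Step 1 for $G(F_X,F_{X'})$ and the drawn $t$ and sign, and put
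$$Z=\prod_{i\text{ test}}(2f(z_i)-1)\ge0.$$
Given the experiment and the design samples, $f$ is fixed and the test samples are i.i.d. Hence $\mathbb EZ\le1$. By Markov's inequality, $\mathbb E[Z\mid\text{data}]<e^\ell$ with probability at least $1-e^{-\ell}$.

*Step 3: a lower bound on the conditional mean.* Fix the data, $B$, $B'$, $t$, the sign, $q$ and $q'$. Restrict to the event that $X$ contains $B$ and avoids $D(F_B)$, and that $X'$ contains $B'$ and avoids $D(F_{B'})$. By (1), $F_X=F_B$ and $F_{X'}=F_{B'}$ on this event. Thus $f$ is fixed, and the restricted mean of $Z$ factorizes over the indices.

Let $u_i=q$ on $B$, $u_i=1-q$ on $D(F_B)\cap A$, and $u_i=1$ elsewhere. Define $u_i'$ likewise. The factor of an index outside $B\cup B'$ is
$$\tfrac12(2f(z_i)-1)+\tfrac12u_iu_i'\ \ge\ f(z_i)u_iu_i'.$$
The factor of an index in $B\cup B'$ is $\frac12u_iu_i'\ge\frac14f(z_i)u_iu_i'$. Integrate over $q$ and $q'$, using $\int_0^1q^k(1-q)^\rho dq=4^k/W(k,\rho)$. With $W,W'$ the two weights in (7), we get
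$$\mathbb E[Z\mid\text{data}]\ge\frac{\prod_if(z_i)}{2t(t+1)WW'}.$$
If (7) holds and (8) fails, this is at least $e^\ell$ for one of the signs. ∎

**Proof of Theorem 6.** Condition on the marks. For each $j$, apply Lemma 10 with $\ell=\ell_j$ to the first map with $(A,A')=(A_j,\emptyset)$. For each $j'>j$, apply it also to the other two maps with $(A_j,A_{j'})$. This makes $2(J-j)+1$ applications at level $j$. Even with two further events per level, to be used below, the total failure probability is at most
$$\beta\sum_{u\ge1}(2u+1)e^{-3u}<\beta/3.\tag{9}$$

For any admissible $F$, the model $F^j$ is generated by $s_j$ indices in $A_j$. It covers $T\cap A_j$, so it misses at most $n_j$ indices in $A_j$. As $W$ increases in both arguments, $t_j$ and $t_{jj'}$ satisfy (7).

Put $e_j=NV(F^j)-r_j$. The first map gives $|e_j|\le\sqrt{2r_jt_j}+2t_j$. The sample counts of the two set differences add up to $\Delta_{jj'}$, so the other two maps give
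$$|e_j-e_{j'}|\le2\sqrt{\Delta_{jj'}t_{jj'}}+4t_{jj'}.$$
Backward induction in (3) yields $|e_j|\le E_j$. ∎

The second lemma is a finite-population form of the wait-and-judge principle, related to the sampling lemma of Gärtner and Welzl (2001).

**Lemma 11.** Fix the data, an admissible $F$ and $j$. Let $a_j=|D(F^j)\cap T|$. Each of the inequalities
$$a_j\le2^{j+1}(s_j+\ell_j),\qquad n_j\le2n2^{-j}+\ell_j$$
fails with probability at most $e^{-\ell_j}$ over the marks.

**Proof.** The second follows from $\mathbb Ee^{n_j}\le\exp(2n2^{-j})$. Since $a_0=0$, take $j\ge1$ for the first. Put $Y=T\cap A_j$, $Y'=T\cap A_{j+1}$ and
$$\zeta=\frac{1-2^{-j-1}}{1-2^{-j}}\ge\exp(2^{-j-1}),\qquad Z=\zeta^{|D(F_{Y'})\cap T|}\,\mathbf 1\{F_{Y'}\text{ covers }Y\}.$$
Given $Y'$, each index of $T\setminus Y'$ avoids $Y$ independently with probability $1/\zeta$. Hence $\mathbb EZ=1$.

Given $Y$, a fixed smallest generating set of $F^j$ lies in $Y'$ with probability $2^{-s_j}$. In that case $Z=\zeta^{a_j}$ by (1). Thus $\mathbb E[2^{-s_j}\zeta^{a_j}]\le1$, and Markov's inequality completes the proof. ∎

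**Proof of Theorem 7.** *Step 1: the good event.* Call the marks *good* if the conclusions of Lemma 10 used above hold, together with those of Lemma 11 for the current model. The optimal model does not depend on the marks, so (9) bounds the probability of bad marks.

For refinement, fix the data. Let $b$ be the conditional probability that some application of Lemma 10 fails, plus $2\sum_je^{-\ell_j}$. A fresh draw is bad with probability at most $b$, whatever the current model, and $\mathbb Eb\le\beta/3$ by (9).

Let $\pi$ be the probability that a draw leaves a given model unchanged. Having reached that model, the procedure stops there with probability $\pi^K$. It stops there with bad last marks with probability at most
$$\pi^{K-1}b\le(2\pi^K+2^{1-K})b,$$
as is seen by separating $\pi\ge1/2$ from $\pi<1/2$. Multiply by the probability of reaching the model and sum over models. The stopping probabilities add up to one, and at most $n+1\le2^{K-1}$ models are visited. The sum is therefore at most $3b$, whose mean is at most $\beta$.

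*Step 2: the terms of (3).* Assume good marks, so that (4) holds. Let $H_j=k_jL_j$. The function $x\ln(e+a/x)$ increases in $x$ and in $a$, so $H_j$ is non-increasing. Also,
$$W(s,\rho)=4^s(s+1)\binom{s+\rho+1}{s+1}\le8^{s+1}\Big(e+\frac{e\rho}{s+1}\Big)^{s+1}.$$
Since $s_j+1\le k_j$ and $n_j\le2n2^{-j}+k_j$, we get $h_j\lesssim H_j$. Hence $t_j,t_{jj'}\lesssim H_j$.

The model $F^j$ misses $a_j$ samples that $F$ covers. By (2), it covers at most $a_j$ samples that $F$ misses. Therefore
$$\Delta_{0j}\le2^{j+2}k_j,\qquad\Delta_{j,j+1}\le12\cdot2^jk_j,\qquad r_j\le n+2^{j+1}k_j.$$

*Step 3: a path in (3).* For $m=0$, the first entry of (3) gives $E_0\lesssim\sqrt{nH_0}+H_0$. For $m\ge1$, let $v=\min\{m,\lceil\log_2L_0\rceil\}$ and follow the path $0,v,v+1,\dots,m$.

Since $\Delta_{0v}\le8H_0$, the first step costs $O(H_0)$. A step from $j$ to $j+1$ costs $O(k_j\sqrt{2^jL_j}+H_j)$. For such a step $2^j\ge L_0$. We also have $L_j\le L_0+2^{-j}k_0/k_j$, so
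$$H_j\le k_j\min\{L_0,L_j\}+2^{-j}k_0\le k_j\sqrt{2^jL_j}+2^{-j}k_0.$$
Stopping at $m$ costs $O(\sqrt{nH_m}+\sqrt{2^mk_mH_m}+H_0)$, and the middle term is at most $\sqrt2\,k_{m-1}\sqrt{2^{m-1}L_{m-1}}$. Adding the costs and minimizing over $m$ gives $E_0\lesssim\Psi(\boldsymbol k)$. ∎

**Proof of Theorem 8.** In this proof, implied constants may depend on $\vartheta$. Blocks of competing alternatives were used for lower bounds by Hanneke and Kontorovich (2018). We place blocks at all scales inside one convex IPM.

*Step 1: the model.* The input is either $\mathbf 0$ or a coordinate vector. Coordinates are called *cells* and are grouped into *blocks*. Take
$$F(\boldsymbol\phi)=[\boldsymbol w^{\rm T}\boldsymbol\phi-\gamma,\ \boldsymbol w^{\rm T}\boldsymbol\phi+\gamma],\qquad\gamma\ge1,\quad\boldsymbol w\ge0,\quad\sum_{i\in\text{block}}w_i\le10\ \text{ for each block}.$$
Order the models by $\gamma$, then by $\|\boldsymbol w\|_2$, then lexicographically. Assumption 1 holds. At input $\mathbf 0$ the output is uniform on $[1,2]$. In a cell it is either *high*, uniform on $[9,10]$, or *low*, uniform on $[-1,0]$.

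For any set of such samples, the solution has $w_i=(\bar y_i-\gamma)^+$, where $\bar y_i$ is the largest high output in cell $i$, and $w_i=0$ if there is none. Its $\gamma$ is the maximum of the following quantities:

- the constant $1$ and the outputs at input $\mathbf 0$;
- the half-differences of a high and a low output in one cell;
- the numbers $(\sum_{i\in S}y_i-10)/|S|$, where $S$ indexes high samples from distinct cells of one block.

These are distinct affine forms in the outputs, so almost surely exactly one is maximal. The samples in that form, and the top samples of the cells with $w_i>0$, are support samples and generate the solution. The problem is thus non-degenerate.

*Step 2: the distribution.* Take a small $\eta=\eta(\vartheta)\le e^{-6}$ and $c\le\eta$. Successive values of $2^jk_j$ have ratios in $[2\vartheta,2]$. Let $m$ be the last index with $2^mk_m\le\eta n$. Then $m<J$ and $2^mk_m>\eta n/2$. For $j\le m$ put
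$$\Lambda_j=\tfrac16\ln\frac{n}{2^jk_j}\ge1,$$
which is comparable to $L_j$. Let $b_j=k_j-k_{j+1}$ for $j<m$, and $b_m=k_m$.

Give each cell high probability $\mu/N$ and low probability $(\mu+g)/N$, as follows.

| Type | Number of blocks | Cells per block $Q$ | $\mu$ | $g$ |
|---|---|---|---|---|
| $j\le m$ with $\Lambda_j\le2^j$ | $b_j$ | $\lceil16e^{2\Lambda_j}\rceil$ | $2^j$ | $\sqrt{2^j\Lambda_j}$ |
| $*$ | $k_0$ | $\lceil16e^{2\Lambda_0}\rceil$ | $e^{-\Lambda_0}$ | $\Lambda_0$ |

The expected number of samples in cells is at most $51n\sum_{j\le m}e^{-4\Lambda_j}+17ne^{-3\Lambda_0}$. The sum is dominated by a geometric series, so the total is at most $n/100$ for small $\eta$. Input $\mathbf 0$ receives the remaining probability.

Let $\Gamma$ be the sum of $g$ over all blocks. The indices $j$ omitted from the table satisfy $\sum b_j\sqrt{2^j\Lambda_j}\le k_0\Lambda_0$. Hence
$$2\Gamma\ge k_0\Lambda_0+\sum_{i\le m}b_i\sqrt{2^i\Lambda_i}.$$
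For $j\le i$ we have $\Lambda_j\le\Lambda_i+i-j$, so $\sum_{j\le i}\sqrt{2^j\Lambda_j}\lesssim\sqrt{2^i\Lambda_i}$. Using $k_j=\sum_{i=j}^mb_i$ and $n\lesssim2^mk_m$, we obtain
$$\Gamma\gtrsim k_0L_0+\sum_{j\le m}k_j\sqrt{2^jL_j}\gtrsim\Psi(\boldsymbol k)\ge\sqrt{Cn}.\tag{10}$$

*Step 3: active blocks.* Call a block *active* if one of its cells has more high than low samples. Suppose first that the counts are independent Poisson variables. A cell of type $*$ has one high and no low sample with probability $\mu e^{-2\mu-g}\ge e^{-2\Lambda_0-1}$.

For a cell of type $j$, a positive surplus would have probability at least $1/4$ if $g$ were zero. The likelihood ratio of Poisson$(\mu)$ to Poisson$(\mu+g)$ has second moment $e^{g^2/(\mu+g)}\le e^{\Lambda_j}$. By the Cauchy–Schwarz inequality, the actual probability is at least $e^{-\Lambda_j}/16$. In both cases the block is active with probability at least $1-1/e$.

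The total variation distance between Binomial$(N,p)$ and Poisson$(Np)$ is at most $p$ (Barbour and Hall (1984)). Apply this to the total count of one block, for which $p\le1/200$. Under the true law, each block is then active with probability at least $1/2$. The sum $\Gamma'$ of $g$ over active blocks lies in $[0,\Gamma]$ and has mean at least $\Gamma/2$. Thus
$$\Pr\{\Gamma'\ge\Gamma/4\}\ge1/3.\tag{11}$$

*Step 4: the optimal model.* With probability at least $0.99$, fewer than $n$ samples fall in cells. Work on this event, on which the optimal $\gamma$ is at most $2$.

For $\gamma\in[1,2]$, covering a high sample requires $w_i\ge7$. This is possible in only one cell per block, and it misses all low samples of that cell. All high samples of that cell can be covered together. The least number $r'$ of misses in cells is therefore independent of $\gamma\in[1,2]$.

Consequently, the optimal $\gamma$ is the $(n-r'+1)$th largest output at $\mathbf 0$, and exactly $n$ samples are missed. One cell of largest surplus is chosen in each active block, and $w_i=0$ in all other cells.

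Let $N_{\rm h}$ count the high samples. Let $S(u)$ count the samples at input $\mathbf 0$ in the upper output tail of $\mathbb P$-measure $u$, and let $u^*=\mathbb P\{\boldsymbol\phi=\mathbf 0,\ y>\gamma\}$. Then
$$NV(F^*_{N,n})\ge\mathbb EN_{\rm h}+\Gamma'+Nu^*,\qquad n\le N_{\rm h}+S(u^*).$$
By Chebyshev's inequality, $N_{\rm h}-\mathbb EN_{\rm h}\le\sqrt n$ except with probability $0.01$.

For $u\le n/N$, the process $(S(u)-Nu)/(1-u)$ is a martingale with variance at most $2n$. By the maximal inequality it stays below $15\sqrt n$, except with probability $0.01$. If $u^*>n/N$, then $S(u^*)\le n<Nu^*$. Outside the exceptional events, therefore,
$$NV(F^*_{N,n})-n\ge\Gamma'-16\sqrt n.\tag{12}$$

*Step 5: the support counts.* The model $F^i$ is generated by at most one sample at $\mathbf 0$ and one high sample per block. There are at most $k_i$ blocks of types $j\ge i$. Thus $s_i\le1+k_i+Z_i$, where $Z_i$ counts the other blocks whose chosen cell has a high sample in $A_i$. Set $Z_i=0$ outside the event of Step 4.

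Let $Y$ be the largest high count among the cells of a block. For type $j$, the exponential moment gives $\mathbb EY\le\ln Q+2\mu\le7\cdot2^j$. For type $*$, counting pairs of high samples gives $\mathbb EY\le1+Q\mu^2/2\le10$. Over the blocks relevant to $Z_i$, these means add up to at most
$$10k_0+7\sum_{j<i}2^jk_j\le C_12^ik_i,\qquad C_1=C_1(\vartheta).$$

Given the data, blocks contribute to $Z_i$ independently, each with probability at most $2^{-i}Y$. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). So for non-negative increasing functions of disjoint groups of counts, the mean of the product is at most the product of the means. Hence
$$\mathbb Ee^{Z_i}\le\prod_{\text{blocks}}(1+2^{1-i}\,\mathbb EY)\le e^{2C_1k_i}.$$
It follows that $s_i\le(2C_1+3)k_i$ for all $i$, except with probability $\sum_ie^{-k_i}$. This is below $0.01$ for large $C$.

For large $C$, (10) also gives $16\sqrt n\le\Gamma/8$. By (10)–(12), all assertions hold with probability at least $1/3-0.04>1/4$, once $c$ is small enough. ∎

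**Proof of Corollary 9.** (i) Put $x_j=N2^{-j}\ge2^{J-j}$. Then $\ell_j=O(x_j^\nu)$, so Theorem 7 applies with $k_j=\lceil a'x_j^\nu\rceil$ for a large constant $a'$. Take $m=J$ in (5). The term $k_0L_0$ has order $N^\nu\ln N$, the last term has order $\sqrt N$, and the $j$th summand has order $\sqrt N\,x_j^{\nu-1/2}\sqrt{\ln(e+x_j)}$. Summation gives (6).

The first and last terms of (5) show that $\Psi$ has exactly this order when $\nu\ne1/2$. For $\nu=1/2$, the last term has order at least $N^{5/8}$ if $m\le J/2$. Otherwise the sum has order at least $\sqrt N\ln^{3/2}N$. Theorem 8 applies to this sequence, for $\vartheta\in(1/2,2^{-\nu})$ and large $a'$ and $N$, which proves optimality.

(ii) Apply Theorem 8 with $\vartheta=1$ and $k_j=\lfloor s/C\rfloor$. Then $\Psi(\boldsymbol k)\ge\sqrt{nk_0}$, and $\varepsilon(s_0)\le\varepsilon(s)$ on the event of that theorem. ∎

**Remark 12.** Evaluating (3) requires $J$ further identifications without discarding, and their support counts. No data are held out. Any upper bound on $s_j$ may be used, such as the size of a generating set found greedily.

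**Remark 13.** The gain is in the order of the margin. The constants in (3) are not optimized, and Theorem 5 can be numerically smaller when $n$ is small. Where both theorems apply, one may run each with $\beta/2$ and report the smaller bound.

**Remark 14.** Calafiore (2026a) also studies complexity across sample sizes. His profile is the probability law of the boundary size, and it determines conditional risk laws. The counts $s_j$ here are observed on a single data set.

## 4. SYSTEM IDENTIFICATION CASE STUDIES

We treat two cases analytically. Let $y\in[0,1]$ be, for example, the magnitude of the residual of a fixed nominal model. Consider the bands $F_u(\boldsymbol\phi)=[0,u(\boldsymbol\phi)]$, where $u$ lies in a convex class $\mathcal U$ of $[0,1]$-valued functions. The size is a convex functional with a unique minimizer for every finite sample. Let $n=\lfloor\alpha N\rfloor$ for a fixed $\alpha\in(0,1/2)$.

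**Proposition 15.** Suppose that, for some $\kappa>0$ and all $\delta\in(0,1]$, the class $\mathcal U$ has a $\delta$-net in the supremum norm with at most $\exp(a\delta^{-\kappa})$ elements. Suppose also that $y$ has a conditional density bounded by $\bar p$. Then, for optimal or refined discarding, (4) and (6) hold with $\nu=\kappa/(\kappa+1)$, with probability at least $1-2\beta$.

**Proof.** The samples lying on the graph of a solution generate it. Otherwise, a small step toward the solution for those samples would remain feasible and reduce the size.

Put $x_j=N2^{-j}$ and $\delta=x_j^{-1/(\kappa+1)}$. For a fixed net function, the number of samples in $A_j$ within $\delta$ of its graph is binomial with mean at most $2\bar p\,x_j^\nu$. The exponential moment and a union bound over the net give
$$s_j\le(4\bar p+a)x_j^\nu+\ell_j$$
for all admissible models and all $j$, except with probability $\sum_je^{-\ell_j}<\beta/3$. As in the proof of Theorem 7, refinement at most triples this probability. Now apply Corollary 9(i). ∎

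A Hölder ball of smoothness $\sigma$ on $[0,1]^p$ has $\kappa=p/\sigma$ (Kolmogorov and Tikhomirov (1961)). For $\sigma>p$ the margin is thus $O(N^{-1/2})$, the order given by $N$ independent validation samples. Empirical process theory gives comparable rates when the entropy and density bounds are known. The guarantee (4) uses neither of them and remains valid if they fail.

The second case shows that the single-scale loss occurs in a standard outlier model. Let $\mathcal U$ consist of the $[0,1]$-valued functions on $[0,1]^p$ that are 1-Lipschitz for $\|\cdot\|_\infty$, with size $\int u$. Let the input be uniform. Independently of it, let $y$ be uniform on $[0,1/2]$ with probability $1-\alpha$, and uniform on $[1/2,1]$ otherwise. Below, $\tilde O$ and $\tilde\Omega$ hide powers of $\ln N$.

**Proposition 16.** In this model, with probability at least $1-3\beta$, optimal discarding gives
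$$E_0/N=\tilde O\big(N^{-1/(p+1)}\big),$$
whereas every bound covered by Corollary 9(ii) has margin $\tilde\Omega(N^{-1/(2p+2)})$.

**Proof.** The first claim is Proposition 15 with $\kappa=p$. For the second we bound $s_0$ from below. Direct integration gives, for every $u\in\mathcal U$,
$$(1-2\alpha)\|u-\tfrac12\|_1=V(F_u)-\alpha+\int(u-\tfrac12).$$
The constant function equal to the $(N-n)$th smallest output misses at most $n$ samples. With probability at least $1-\beta$ it is at most $1/2+O(N^{-1/2})$. Optimality and (4) then give $\|u-\frac12\|_1=\tilde O(N^{-1/(p+1)})$ for the optimal $u$.

This $u$ is the maximum of $0$ and $s_0$ cones $y_i-\|\boldsymbol\phi-\boldsymbol\phi_i\|_\infty$. Divide the domain into cubes of side $\delta=1/\lceil(2s_0+1)^{1/p}\rceil$. At least half of them have no apex in their interior.

In such a cube, either $u$ vanishes at the center, or it rises by $\delta/2$ over a distance $\delta/2$ from the center toward the apex of the active cone. So $|u-\frac12|\ge\delta/4$ somewhere in the cube. By the Lipschitz property, $|u-\frac12|\ge\delta/8$ on a fraction at least $8^{-p}$ of the cube. Hence $\|u-\frac12\|_1$ is at least a constant times $(s_0+1)^{-1/p}$.

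The two estimates give $s_0=\tilde\Omega(N^{p/(p+1)})$. Corollary 9(ii) and monotonicity finish the proof. ∎

With one input, a margin $\delta$ thus requires $\tilde O(\delta^{-2})$ samples with Theorem 6, and $\tilde\Omega(\delta^{-4})$ samples with the function $\varepsilon_n$ of Theorem 5.

## 5. CONCLUSION

Support counts of random thinnings of the retained data give a computable, two-sided reliability guarantee for any discarding rule, under i.i.d. sampling and Assumption 1. For optimal or refined discarding its margin is at most a constant times $\Psi/N$, and this order is optimal for regularly decaying counts. When a fixed fraction of the data is discarded and the counts grow as a sublinear power of the sample size, it improves by a power of $N$ on every monotone dimension-free guarantee based on the final support count alone.
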